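# A STABLE CONSTANT-MEMORY METHOD FOR LINEARIZED WEAKLY CONSTRAINED VARIATIONAL DATA ASSIMILATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the most likely trajectory of a linear or linearized hidden Markov model with Gaussian errors can be computed stably while storing a bounded number of state vectors. The model is accessed through matrix-vector products, the data may be read repeatedly, and the states are written out one at a time. Let $N$ be the horizon, $\kappa$ a known bound on the condition number of the Hessian, and $\varepsilon$ the accuracy in scaled units. For every $\delta>0$, the method stores a number of state vectors that depends only on $\delta$ and uses $O(N\kappa^{1/2}(\kappa/\varepsilon)^{\delta})$ products. This nearly matches the standard bound for conjugate gradients with the whole trajectory in memory. Three state vectors suffice if $N(\kappa/\varepsilon)^{O(1)}$ products are allowed. In both cases $O(\log(\kappa/\varepsilon))$ correct digits per operation are enough, and no observability condition is imposed beyond the bound $\kappa$. For nonlinear models whose optimality system is Lipschitz and strongly monotone relative to a fixed linearization, we obtain $O(\log N)$ stored vectors and $O(N\kappa^{1/2}(N\kappa/\varepsilon)^{\delta})$ work. The constants are large, and the results are theoretical.

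**Key words.** data assimilation, hidden Markov models, checkpointing, limited memory, stability, register programs

**AMS subject classifications.** 65F10, 65Y20, 62M99, 68Q25

## 1. Introduction.

Variational data assimilation estimates the trajectory of a dynamical system from an imperfect model and noisy measurements. The states $x_0,\dots,x_N\in\mathbb R^J$ and observations $y_j$ are taken to satisfy

$$x_0\sim\mathcal N(x_B,Q_B),\qquad x_{j+1}-M_j(x_j)\sim\mathcal N(0,Q_j),\qquad y_j-H_j(x_j)\sim\mathcal N(0,R_j),\tag{1.1}$$

with independent errors. The most likely trajectory minimizes the weakly constrained objective [21]

$$\Gamma(x)=\sum_{j=0}^{N-1}f_j(x_j,x_{j+1}),\qquad f_j=\tfrac12\|x_{j+1}-M_j(x_j)\|^2_{Q_j^{-1}}+\tfrac12\|y_{j+1}-H_{j+1}(x_{j+1})\|^2_{R_{j+1}^{-1}},\tag{1.2}$$

where the terms for $x_B$ and $y_0$ are added to $f_0$. Our concern is the case in which a few states fit in memory, but a trajectory or a $J\times J$ matrix does not.

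Without model error only $x_0$ is unknown, and checkpointing gives gradients with $O(\log N)$ stored states [13]. With model error every state is unknown. Anitescu, Zeng, and Constantinescu [1] reduced the storage to $O(1)$ states by solving the optimality conditions forward from $x_0$. That recursion can be exponentially ill-conditioned even when the original problem is well conditioned [22, Appendix B]. Xu and Anitescu [22] restart it at $d$ pairs of checkpoints and store $2d+1+N/(d+1)$ states. They prove stability under observability and small nonlinearity for shooting intervals of fixed length, in which case the storage is again proportional to $N$. These two papers leave open whether bounded storage, stability, and moderate work can be had together.

Other approaches do not settle the question. A checkpointed Kalman smoother [3] stores $J\times J$ matrices. Low-rank and sketching methods [11, 16, 19] rely on compressibility. The space-efficient general solver of [15] needs memory at least proportional to the number of unknowns, here $NJ$.

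The best general guarantee that we know at near conjugate gradient cost comes from exponential decay of sensitivity [9] and overlapping temporal decomposition [17, 20, 23]. If the Hessian has condition number $\kappa$, one can solve separately on windows of length $O(\sqrt\kappa\log(\kappa/\varepsilon))$ and store one window at a time. This saves nothing when $\kappa$ is of order $N^2$, as is typical when the time step is refined on a fixed assimilation period.

In this work we answer the question for linear and linearized problems. Theorem 4.4 gives a method that stores $O_\delta(1)$ states, uses $O_\delta(N\kappa^{1/2}(\kappa/\varepsilon)^\delta)$ model products, and tolerates rounding errors of size polynomial in $\varepsilon/\kappa$. The number of stored states is independent of $N$, $J$, $\kappa$, and $\varepsilon$. Among methods that execute a fixed sequence of linear operations, the work is optimal up to the factor $(\kappa/\varepsilon)^\delta$, however much memory they have (Appendix A). Under a monotonicity assumption, Theorem 5.3 gives the nonlinear problem the $O(\log N)$ storage known in the strongly constrained case.

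The proof has two parts. We first eliminate states by nested dissection in time [12] and rewrite the elimination so that every matrix in it has bounded norm and every inversion is well conditioned. Decreasing a diagonal shift geometrically, as in [14], and building inverse square roots as products, as in [5], are known devices. The new step is a closed recursion, in both interval length and shift, for the changes of coordinates between levels.

We then evaluate this recursion in one fixed pool of vectors, which each level borrows from its callers and restores. That idea is due to Ben-Or and Cleve [2] and underlies catalytic computation [4, 6, 8]. Cleve [7] showed how a larger constant pool reduces the exponent of the running time. Those works use exact algebra. The bounded norms from the first part are what make borrowing stable under rounding.

Section 2 constructs the recursion, and §3 bounds the cost of evaluating it. Section 4 treats rounding errors and proves the main theorem. Nonlinear models are considered in §5, and limitations in §6.

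## 2. Multilevel checkpoint approach.

For affine $M_j$ and $H_j$, or in a Gauss–Newton step, we have $f_j=\frac12\|F_j(x_j,x_{j+1})-d_j\|^2$ for a matrix $F_j$ and a vector $d_j$. We scale the objective and the unit of the states so that $\|F_j\|^2\le\frac12$ and $\|d_j\|^2\le\frac12$. Accuracy is measured in this unit. Unlabeled norms are Euclidean or spectral.

To make the problem homogeneous, introduce $\tau\in\mathbb R^J$ and put

$$z_j=(x_j,x_{j+1},\tau),\qquad A_j=[F_j,\,-d_je_1^T]^T[F_j,\,-d_je_1^T].$$

The trajectory sought is

$$x^*=\arg\min_x\sum_{j=0}^{N-1}z_j^TA_jz_j\quad\text{with }\tau=e_1.\tag{2.1}$$

Let $\mathcal A$ be the block tridiagonal matrix of the same quadratic form at $\tau=0$. We use only the following properties.

**Assumption 2.1.** *The matrices $A_j$ are symmetric with $0\preceq A_j\preceq I$, and $\mathcal A\succeq\kappa^{-1}I$ for a known $\kappa\ge2$.*

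When the scaling of $F_j$ is sharp we have $\frac12\le\|\mathcal A\|\le2$, so the best $\kappa$ is the condition number up to a factor of two. A product with one of the nine $J\times J$ blocks of $A_j$ takes $O(1)$ applications of the linearized model and observation operators, their adjoints, and the inverse covariances.

Fix integers $m\ge2$ and $\ell\ge4$, and put $\beta=4^{\ell-2}$. In §§2–3 we take $N=m^D$ with $D\ge1$. Form a tree whose root is $[0,N]$ by dividing each interval $\nu$ of length $|\nu|>1$ into $m$ equal children $\nu_1,\dots,\nu_m$.

**Definition 2.2.** *Let $\nu=[a,b]$ belong to the tree and let $s\ge0$.*

(a) *The boundary variables of $\nu$ are $(x_a,x_b,\tau)$, except that those of the root consist of $\tau$ alone. If $\nu$ is not a leaf, its checkpoint variables are $\tau$ and the states at the endpoints of its children. Checkpoint variables that are not boundary variables are called inner. Block indices $1$ and $2$ refer to the boundary and inner parts.*

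(b) *Let $\mathcal E^s_\nu=\sum_{j=a}^{b-1}z_j^T(A_j+sI)z_j$. Minimizing $\mathcal E_\nu^s$ with the boundary variables fixed gives a quadratic form with matrix $\Sigma_\nu(s)$. Minimizing with the checkpoint variables fixed gives one with matrix $K_\nu(s)$.*

(c) *The matrix $\Pi_\nu$ copies the checkpoint variables into the list of boundary variables of the children.*

A leaf $[j,j+1]$ has $\Sigma_\nu(s)=A_j+sI$. For any other interval, the children share only boundary variables, so

$$K_\nu(s)=\Pi_\nu^T\operatorname{diag}_r\big(\Sigma_{\nu_r}(s)\big)\Pi_\nu,\tag{2.2}$$

and $\Sigma_\nu(s)$ is the Schur complement of $K_\nu(s)$ on the boundary variables. We use the shifts

$$s_t=\beta^{-t}\quad(0\le t\le T),\qquad s_{T+1}=0,\qquad T=\lceil\log_\beta\kappa\rceil.$$

Thus $(\beta\kappa)^{-1}<s_T\le\kappa^{-1}$.

**Lemma 2.3.** *For $1\le t\le T$ we have $\beta^{-1}K_\nu(s_{t-1})\preceq K_\nu(s_t)\preceq K_\nu(s_{t-1})$. Also $0\preceq K_\nu(0)\preceq K_\nu(s_T)$. The same inequalities hold for $\Sigma_\nu$. Moreover, $K_\nu(0)_{22}\succeq\frac13K_\nu(s_T)_{22}$.*

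*Proof.* The first inequalities hold for $\mathcal E_\nu^s$ and are preserved by minimization. For the last, let $x$ have zero boundary variables and extend it by zero outside $\nu$. Then $\mathcal E_\nu^0=x^T\mathcal Ax\ge s_T\|x\|^2$, and hence $\mathcal E_\nu^{s_T}\le\mathcal E_\nu^0+2s_T\|x\|^2\le3\mathcal E_\nu^0$. Now minimize with the inner variables fixed. ∎

We shall rescale after each change of shift. For this we need a rough rational approximation to $x^{-1/2}$ whose reciprocal has the same form. We place the poles geometrically, in the spirit of [18].

**Lemma 2.4.** *Let $\lambda_k=4^{-k}$ and define $u$ by the equivalent formulas*

$$u(x)=2^{-1/2}\prod_{k=1}^{\ell}\Big(1+\frac{\lambda_k}{x+\lambda_k}\Big),\qquad \frac1{u(x)}=2^{1/2}\prod_{k=1}^{\ell}\Big(1-\frac{\lambda_k}{x+2\lambda_k}\Big).\tag{2.3}$$

*On $[1/(4\beta),1]$ we have $2^{-1/2}\le u(x)\le3\sqrt\beta$ and $\frac14\le x\,u(x)^2\le1$.*

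*Proof.* Each factor in the first product lies in $[1,2]$, which gives the first claim. Next,

$$\Big(\frac{x+2\lambda_k}{x+\lambda_k}\Big)^2=\frac{x+\lambda_{k-1}}{x+\lambda_k}(1-\sigma_k),\qquad \sigma_k=\frac13\Big(\frac{x}{x+\lambda_k}-\frac{x}{x+\lambda_{k-1}}\Big)\ge0.$$

Since $\sum_k\sigma_k\le\frac13$, the product of the $1-\sigma_k$ lies in $[\frac23,1]$. The other factors telescope, so

$$x\,u(x)^2=\frac{x+1}2\cdot\frac{x}{x+\lambda_\ell}\prod_k(1-\sigma_k).$$

Because $4\lambda_\ell=1/(4\beta)\le x\le1$, this lies in $[\frac4{15},1]$. ∎

We now define coordinates $C_\nu(t)$ for the boundary variables and $Y_\nu(t)$ for the checkpoint variables. These two matrices are never computed.

**Definition 2.5.** *The matrices $C_\nu(0)$ and $Y_\nu(0)$ are diagonal. They multiply $\tau$ by $(2|\nu|)^{-1/2}$, the states at the endpoints of $\nu$ by $2^{-1/2}$, and the other checkpoint states by $\frac12$. For $1\le t\le T+1$, put*

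$$S_\nu(t)=C_\nu(t-1)^T\Sigma_\nu(s_t)C_\nu(t-1),\qquad G=G_\nu(t)=Y_\nu(t-1)^TK_\nu(s_t)Y_\nu(t-1),$$

$$L_\nu(t)=\begin{bmatrix}I&0\\-G_{22}^{-1}G_{21}&I\end{bmatrix}.$$

*For $1\le t\le T$, put $U_\nu(t)=u(S_\nu(t))$ and*

$$C_\nu(t)=C_\nu(t-1)U_\nu(t),\qquad Y_\nu(t)=Y_\nu(t-1)L_\nu(t)\operatorname{diag}\big(U_\nu(t),u(G_{22})\big).$$

*The matrices $Y$, $G$, and $L$ are omitted at leaves. Finally, for $0\le t\le T$, put*

$$\Theta_\nu(t)=\operatorname{diag}_r\big(C_{\nu_r}(t)^{-1}\big)\Pi_\nu Y_\nu(t)\quad\text{if }\nu\text{ is not a leaf},$$

$$B_\nu(t)=s_t^{1/2}C_\nu(t),\qquad\hat A_\nu(t)=C_\nu(t)^TA_jC_\nu(t)\quad\text{if }\nu=[j,j+1].$$

Note that $Y_\nu(t)$ is invertible and block lower triangular, with leading block $C_\nu(t)$. We call those of $S_\nu(t)$, $U_\nu(t)^{-1}$, $L_\nu(t)$, $\Theta_\nu(t)$, $B_\nu(t)$, $\hat A_\nu(t)$ that are defined the *transfer matrices* of $(\nu,t)$. The next result shows that they satisfy a closed, well-conditioned recursion and determine $x^*$.

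**Theorem 2.6.** *Under Assumption 2.1, Definition 2.5 is well posed and the following hold.*

(a) *For $0\le t\le T$, the spectra of $C_\nu(t)^T\Sigma_\nu(s_t)C_\nu(t)$ and $Y_\nu(t)^TK_\nu(s_t)Y_\nu(t)$ lie in $[\frac14,1]$. Moreover, $\|\Theta_\nu(t)\|\le2$, $\|B_\nu(t)\|\le1$, and $\|\hat A_\nu(t)\|\le1$.*

(b) *For $1\le t\le T$, the spectra of $S_\nu(t)$ and $G_\nu(t)$ lie in $[1/(4\beta),1]$, and $\|L_\nu(t)\|\le1+2\sqrt\beta$. For $t=T+1$ they lie in $[0,1]$, with $G_{22}\succeq I/12$ and $\|L_\nu(t)\|\le5$.*

(c) *Whenever the left sides are defined, a nonleaf interval satisfies*

$$\begin{aligned}G_\nu(t)&=\Theta_\nu(t-1)^T\operatorname{diag}_r\big(S_{\nu_r}(t)\big)\Theta_\nu(t-1),\\ S_\nu(t)&=G_{11}-G_{12}G_{22}^{-1}G_{21},\\ \Theta_\nu(t)&=\operatorname{diag}_r\big(U_{\nu_r}(t)^{-1}\big)\Theta_\nu(t-1)L_\nu(t)\operatorname{diag}\big(U_\nu(t),u(G_{22})\big),\end{aligned}\tag{2.4}$$

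*and a leaf satisfies*

$$\begin{aligned}S_\nu(t)&=\hat A_\nu(t-1)+(s_t/s_{t-1})B_\nu(t-1)^TB_\nu(t-1),\\ \hat A_\nu(t)&=U_\nu(t)\hat A_\nu(t-1)U_\nu(t),\qquad B_\nu(t)=\beta^{-1/2}B_\nu(t-1)U_\nu(t).\end{aligned}\tag{2.5}$$

(d) *Write the boundary values of $(x^*,e_1)$ on $\nu$ as $C_\nu(T)\xi_\nu$. Then*

$$\begin{aligned}\xi_{\rm root}&=\sqrt{2N}\,U_{\rm root}(T)^{-1}\cdots U_{\rm root}(1)^{-1}e_1,\\ (\xi_{\nu_1},\dots,\xi_{\nu_m})&=\Theta_\nu(T)L_\nu(T+1)(\xi_\nu,0),\\ (x_j^*,x_{j+1}^*,e_1)&=s_T^{-1/2}B_\nu(T)\xi_\nu\quad\text{for }\nu=[j,j+1].\end{aligned}\tag{2.6}$$

*Proof.* We prove the spectral bounds by induction on $t$. At $t=0$ we have $I\preceq A_j+s_0I\preceq2I$. With the boundary or checkpoint variables fixed, $\sum_j\|z_j\|^2$ is minimized by setting the remaining states to zero. The resulting diagonal forms are $\frac12C_\nu(0)^{-2}$ and $\frac12Y_\nu(0)^{-2}$. Hence the spectra in (a) lie in $[\frac12,1]$.

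Suppose the spectral bounds of (a) hold at $t-1$. Lemma 2.3 gives those of (b) at $t$, and in particular $G_{22}$ is invertible. The bounds on $L_\nu(t)$ follow from

$$\|G_{22}^{-1}G_{21}\|^2\le\|G_{22}^{-1}\|\,\|G_{12}G_{22}^{-1}G_{21}\|\le\|G_{22}^{-1}\|.$$

As $\zeta$ varies, $Y_\nu(t-1)(\xi,\zeta)$ runs through all checkpoint vectors with boundary part $C_\nu(t-1)\xi$. Minimizing over $\zeta$ proves the second line of (2.4). Therefore $L_\nu^TGL_\nu=\operatorname{diag}(S_\nu,G_{22})$. For $t\le T$, Lemma 2.4 applied to these two blocks gives the spectral bounds of (a) at $t$. At a leaf only $S_\nu$ is needed.

By (2.2),

$$\tfrac14\Theta_\nu^T\Theta_\nu\preceq\Theta_\nu^T\operatorname{diag}_r\big(C_{\nu_r}^T\Sigma_{\nu_r}C_{\nu_r}\big)\Theta_\nu=Y_\nu^TK_\nu Y_\nu\preceq I.$$

At a leaf, $\hat A_\nu+B_\nu^TB_\nu=C_\nu^T\Sigma_\nu C_\nu\preceq I$. This completes (a). The remaining identities in (c) follow by substituting Definition 2.5 and (2.2).

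The first and last lines of (2.6) restate the definitions of $C_{\rm root}(T)$ and $B_\nu(T)$. The checkpoints of $x^*$ minimize the form $K_\nu(0)$ for the given boundary values, so they equal $Y_\nu(T)L_\nu(T+1)(\xi_\nu,0)$. This gives the middle line. ∎

## 3. Recursive evaluation with borrowed storage.

A direct evaluation of (2.4) would allocate new vectors at every level of recursion. Here we let all levels share the same vectors.

A *register* holds one vector in $\mathbb R^J$. The model and the observations are read-only input, and the output is write-only. We do not count the workspace internal to a single block product.

**Definition 3.1.** *An instruction on registers $w_1,\dots,w_q$ is an update*

$$w_a\leftarrow w_a+c\,Mw_b,\qquad a\ne b,$$

*where $c$ is a scalar and $M$ is the identity or a block of some $A_j$. A program for a block matrix $X$ is a sequence of instructions with disjoint lists of input and output registers. For arbitrary initial contents, it must add $X$ times the input to the output and restore all other registers. Its length is its number of instructions.*

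By renaming registers, a program can be used with any disjoint input and output lists. Running it backward with negated scalars undoes it. Reversing the order and transposing each instruction gives a program for $X^T$.

A *circuit* for $X$ is a sequence of block vectors $v_0,\dots,v_k$ with $v_k=Xv_0$. Each $v_i$ with $i\ge1$ is either assembled from linear combinations of earlier blocks or is a *call* $v_i=Zv_{i'}$ to a matrix $Z$, with $i'<i$. The following cancellation argument is standard in catalytic computation [2, 4, 8].

**Lemma 3.2.** *Suppose that the vectors of a circuit for $X$ have $p\le q/2$ blocks in total and that each called matrix has a program on $q$ registers. Then $X$ has a program on $q$ registers. It executes the program of each call between two and four times and contains at most $6p^2$ other instructions.*

*Proof.* Assign the input registers to $v_0$. Assign disjoint groups of registers, avoiding the input and output, to $v_1,\dots,v_k$. Let $W$ go through $i=1,\dots,k$ and add to group $i$ the expression defining $v_i$, evaluated on the current contents. A call may use all other registers as workspace, because it restores them.

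By linearity, after $W$ the last group contains $Xv_0+e$, where $e$ depends only on the initial contents of groups $1,\dots,k$. Let $W'$ be $W$ without the terms that take $v_0$ as an argument. After $W'$ the last group contains $e$. The required program runs $W$, adds the last group to the output, and undoes $W$. It then runs $W'$, subtracts the last group from the output, and undoes $W'$. ∎

Fix $0<\alpha\le1/16$. All circuits below, including their scalars, come from a finite list that depends only on $\alpha$, $\beta$, and $m$. Choose $q$ large enough for this list. The matrices $\Theta_\nu(0)$ and $B_\nu(0)$ have blocks that are multiples of the identity, and $\hat A_\nu(0)=A_j/2$. Each thus has a program with one instruction per block. Programs obtained from these by transposition and repeated use of Lemma 3.2 are called *nested*. Let $c_0$ bound the lengths of the initial programs and the numbers $6p^2$.

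**Definition 3.3.** *A matrix $X$ has price $c\ge c_0$ if, for every $\eta\in(0,1]$, some matrix within distance $\eta$ of $X$ has a nested program of length at most $c\eta^{-\alpha}$.*

Suppose a circuit for $X$ makes $k\ge1$ calls, with prices $c_1,\dots,c_k$. Suppose also that errors of at most $\eta\le1$ in the called matrices change $X$ by at most $\Lambda\eta$, where $\Lambda\ge1$. By Lemma 3.2, $X$ then has price

$$5\Lambda^\alpha(c_1+\dots+c_k).\tag{3.1}$$

For a product $Z_1\cdots Z_k$ we may take $\Lambda=\prod_i(1+\|Z_i\|)$. The error of a block diagonal matrix is the largest error of its blocks, so such a factor introduces no dependence of $\Lambda$ on $m$.

In this section $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$.

**Lemma 3.4.** *Let $X$ be symmetric, with at most $m+2$ block rows, spectrum in $[1/(4\beta),2]$, and price $c$. Then $X^{-1}$ has price $C_\alpha\beta^{1/2+3\alpha}c$.*

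*Proof.* Put $\eta_0=2^{-10/\alpha}$. For $\eta\ge\eta_0$, approximate $X$ within $\eta_0/(64\beta^2)$ and let $\tilde X$ be the symmetric part of the approximation. Its spectrum lies in $[1/(8\beta),3]$, and $\|\tilde X^{-1}-X^{-1}\|\le\eta_0/2$. Chebyshev iteration gives a polynomial of degree at most $C\sqrt\beta\log(\beta/\eta_0)$ that is within $\eta_0/2$ of $1/x$ on this interval. Evaluating it at $\tilde X$ is a single circuit. By Lemma 3.2, its program has length at most $c'=C_\alpha\beta^{1/2+3\alpha}c$. Increase $C_\alpha$ so that $c'\ge10(50\beta^2)^\alpha c$.

For $\eta<\eta_0$ we use a Newton–Schulz step. Recursively obtain $Z$ within $\sqrt\eta/2$ of $X^{-1}$. This recursion reaches the first case in finitely many steps. Take $\tilde X$ within $\eta/(50\beta^2)$ of $X$. Since $\|Z\|\le5\beta$ and

$$2Z-Z\tilde XZ-X^{-1}=-(Z-X^{-1})X(Z-X^{-1})-Z(\tilde X-X)Z,$$

the matrix $2Z-Z\tilde XZ$ is within $\eta$ of $X^{-1}$. Its circuit calls $Z$ twice and $\tilde X$ once. By induction, its program has length at most

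$$8c'(\sqrt\eta/2)^{-\alpha}+5c(50\beta^2/\eta)^\alpha\le\big(16\eta^{\alpha/2}+\tfrac12\big)c'\eta^{-\alpha}\le c'\eta^{-\alpha}.\qquad∎$$

**Proposition 3.5.** *There is a choice of $\beta$, depending only on $\alpha$, such that for every $m\ge\beta^{1/\alpha}$ the transfer matrices of $(\nu,t)$ have price*

$$c_0\,|\nu|^{1+\alpha}\beta^{(1/2+7\alpha)t}\le c_0\beta^2|\nu|^{1+\alpha}\kappa^{1/2+7\alpha}.\tag{3.2}$$

*Proof.* We use induction on $t$ and, for fixed $t$, on $|\nu|$. The case $t=0$ holds by the choice of $c_0$. Let $c'$ be a common price for the transfer matrices of $(\nu,t-1)$, let $c''$ be one for those of all $(\nu_r,t)$, and put $c=c'+mc''$.

By (2.4) and (3.1), $G=G_\nu(t)$ has price $Cc$. For $t\le T$ and $0\le\lambda\le1$, the Schur complement formula gives

$$(S_\nu(t)+\lambda I)^{-1}=\big[(G+\lambda\operatorname{diag}(I,0))^{-1}\big]_{11}.$$

This identity avoids placing one inversion inside another. By Theorem 2.6(b) and Lemma 3.4, the matrix $G_{22}^{-1}$ and all resolvents of $S_\nu(t)$ and $G_{22}$ required by (2.3) have price $C_\alpha\beta^{1/2+3\alpha}c$. For $t=T+1$ only $G_{22}^{-1}$ is needed.

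The products in (2.3) have $\ell\le C_\alpha\beta^\alpha$ factors of norm at most two, so they satisfy $\Lambda\le C3^\ell\le C\beta$. The formulas for $S_\nu(t)$ and $L_\nu(t)$ also have $\Lambda\le C\beta$. Hence $S_\nu(t)$, $L_\nu(t)$, $U_\nu(t)^{\pm1}$, and $u(G_{22})$ have price $C_\alpha\beta^{1/2+5\alpha}c$. The last line of (2.4) again has $\Lambda\le C\beta$, by Lemma 2.4 and Theorem 2.6. Thus all transfer matrices of $(\nu,t)$ have price

$$C_\alpha\beta^{1/2+6\alpha}(c'+mc'').\tag{3.3}$$

At a leaf we use (2.5) and apply Lemma 3.4 directly to $S_\nu(t)+\lambda I$. This gives (3.3) with $c''=0$.

Choose $\beta$ so that $\beta^\alpha\ge2C_\alpha$. By the induction hypothesis, the ratio of (3.3) to the left side of (3.2) is at most

$$\tfrac12+\tfrac12\beta^{1/2+7\alpha}m^{-\alpha}\le1.$$

The inequality in (3.2) follows from $\beta^{T+1}\le\beta^2\kappa$. ∎

## 4. Stability analysis.

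Borrowing registers relies on cancellation, so we must show that rounding does not destroy the result. In this section $\beta$ is as in Proposition 3.5, $m=\lceil\beta^{1/\alpha}\rceil$, and constants $C$ may depend on $\alpha$.

**Assumption 4.1.** *Each instruction $w_a\leftarrow w_a+cMw_b$ is executed with an error of norm at most $\mathbf u(\|w_a\|+|c|\,\|w_b\|)$.*

The errors are otherwise arbitrary. In particular, running a program backward need not undo it exactly.

**Lemma 4.2.** *Consider a nested program of length $k\ge2$, started with total register contents $w$. Its nesting depth is at most $\log_2k$. If $k^C\mathbf u\le1$, its computed result is within $k^C\mathbf u\|w\|$ of its exact result.*

*Proof.* Every call is executed at least twice, so a program is at least twice as long as each program it calls. This bounds the depth.

A nested program consists of at most $k_0$ pieces, each an instruction or a called program, where $k_0$ depends only on $\alpha$. Every called matrix has norm at most $5\beta$, and the scalars are bounded. Hence the exact action of each piece on the registers has norm at most a constant $b_0\ge1$. If each piece has error at most $e\le1$ relative to the register contents on which it starts, the whole program has relative error at most

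$$(b_0+e)^{k_0}-b_0^{k_0}\le(b_0+1)^{k_0}e.$$

An instruction has $e\le C\mathbf u$. Each level of nesting therefore multiplies the error bound by a constant, and the claim follows from the depth bound. ∎

The bounded norms are essential here. A loss of a power of $\kappa$ at each level, as in the analysis of ordinary recursive inversion [10], would give a superpolynomial bound.

To make the work linear in $N$, we use the classical decay estimate of [9]. We include its short proof.

**Lemma 4.3.** *Let $W$ be a set of consecutive time indices, and let $x^W$ solve (2.1) with the states outside $W$ fixed at zero. Suppose $W$ contains every index in $[0,N]$ within distance $n_0=\lceil C\sqrt\kappa\log(\kappa/\varepsilon)\rceil$ of $j$, where $0<\varepsilon\le1$. Then $\|x_j^W-x_j^*\|\le\varepsilon/2$.*

*Proof.* For $k\ge1$, Chebyshev iteration gives a polynomial of degree less than $k$ within $2\kappa e^{-k/\sqrt\kappa}$ of $1/x$ on $[1/\kappa,2]$. Since $\mathcal A$ is block tridiagonal, it follows that

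$$\|(\mathcal A^{-1})_{ij}\|\le2\kappa e^{-|i-j|/\sqrt\kappa}.$$

The same holds for the principal submatrix $\mathcal A_W$. The normal equations for $x^*$ have right-hand side blocks of norm at most two, so $\|x_i^*\|\le C\kappa^{3/2}$. The vector $\mathcal A_W(x^*|_W-x^W)$ is supported at the ends of $W$ that have a neighbor outside $W$, and its blocks have norm at most $C\kappa^{3/2}$. The error at $j$ is therefore at most $C\kappa^{5/2}e^{-n_0/\sqrt\kappa}$. ∎

We can now prove the main result. Besides executing instructions, the algorithm may set a register to $0$ or $e_1$ and write a register to the output.

**Theorem 4.4.** *Suppose Assumptions 2.1 and 4.1 hold, let $N\ge1$ be arbitrary, and let $\delta,\varepsilon\in(0,1]$. If $\mathbf u\le(\varepsilon/\kappa)^C$, one can write out $\tilde x_0,\dots,\tilde x_N$ in order, with*

$$\max_j\|\tilde x_j-x_j^*\|\le\varepsilon,$$

*using either*

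(a) *at most $C$ registers and $CN\kappa^{1/2}(\kappa/\varepsilon)^\delta$ instructions, where $C$ depends only on $\delta$; or*

(b) *three registers and $N(\kappa/\varepsilon)^C$ instructions, where $C$ is absolute.*

*The only other storage is $C\log(\kappa/\varepsilon)$ scalars and indices.*

*Proof.* Take $\alpha=\delta/16$.

*Reduction to windows.* Divide the time indices into consecutive groups of $n_0$, the last possibly shorter. Enlarge each group by $n_0$ on both sides, within $[0,N]$, to obtain a window $W$. By Lemma 4.3, it suffices to compute each $x^W$ within $\varepsilon/2$.

The problem on $W$ can be put in the form (2.1). Keep the matrices $A_j$ that involve a state in $W$. Where such a matrix also involves a state outside $W$, replace that block row and column by those of the identity. Then append terms $\|x_{j+1}\|^2$ until the horizon is $n=m^D$ with $D\ge1$. Assumption 2.1 holds with the same $\kappa$. We have $n\le Cn_0\le C\kappa/\varepsilon$, and the horizons of all windows sum to at most $CN$.

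*Accuracy.* By (2.6), each state is obtained from $e_1$ by applying $F=2D+T+1$ transfer matrices of norm at most five, selecting blocks, and multiplying by $(2n/s_T)^{1/2}$. If each matrix is applied with error at most $\eta\le1$ relative to its input, the final error is at most $(2n/s_T)^{1/2}6^F\eta$. Since $m\ge36$ and $\beta\ge6$, we have $6^F\le6n\beta\kappa$. It thus suffices to take

$$\eta=\frac{\varepsilon}{C(n\kappa)^{3/2}},\qquad\text{so that}\qquad\eta^{-1}\le C(\kappa/\varepsilon)^3.$$

To apply a transfer matrix, clear a pool of $q$ registers, copy in the input, and run a nested program of accuracy $\eta/2$. By Proposition 3.5 its length is at most $(\kappa/\varepsilon)^C$. By Lemma 4.2, rounding, including that of copying and scaling, contributes at most $\eta/2$ under the stated condition on $\mathbf u$. The instructions are generated recursively as needed. The stack has depth at most $C\log(\kappa/\varepsilon)$, with a bounded number of scalars and indices at each level.

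*Part (a).* Put $D'=\lceil\alpha D\rceil$ and mark the depths $0,D',2D',\dots$ and $D$. Traverse the tree from left to right, storing $\xi_\nu$ only at the marked depths of the current path. This takes $O(1/\alpha)$ registers in addition to the pool and a buffer of $O(m)$ registers.

An interval $\nu$ at a marked depth has at most $m^{D'}\le mn^\alpha$ descendants at the next marked depth. Compute the vector of each one afresh from $\xi_\nu$ by (2.6). The prices (3.2) decrease geometrically along a path, so each descendant costs at most $C|\nu|^{1+\alpha}\kappa^{1/2+7\alpha}\eta^{-\alpha}$ instructions. At any one depth, $\sum_\nu|\nu|^{1+\alpha}\le n^{1+\alpha}$. The prices of the $T$ matrices at the root also sum geometrically. Including the leaves, a window therefore costs at most

$$Cn^{1+2\alpha}\kappa^{1/2+7\alpha}\eta^{-\alpha}\le Cn\kappa^{1/2}(\kappa/\varepsilon)^{12\alpha}.\tag{4.1}$$

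Summing over windows proves (a).

*Part (b).* Take $\delta=1$ and keep the same approximate matrices, but apply them one $J\times J$ block at a time. If $X$ and $Z$ have programs on three registers, so does $X+Z$. So does $XZ$, by the identity of [2]:

$$w_3\leftarrow w_3+Zw_1,\qquad w_2\leftarrow w_2+Xw_3,\qquad w_3\leftarrow w_3-Zw_1,\qquad w_2\leftarrow w_2-Xw_3.$$

Each block of a matrix computed by one of our circuits is a polynomial, from a finite list, in the blocks of the called matrices. It therefore has a three-register program made of a bounded number of pieces of bounded norm.

Treat the product of the $F$ approximate transfer matrices in the same way, one factor at a time. Dividing each factor by six keeps all partial products of norm at most one. The total nesting depth is $O(\log(\kappa/\varepsilon))$. Both the length and, by the proof of Lemma 4.2, the amplification of rounding errors are at most $(\kappa/\varepsilon)^C$. One run from $(e_1,0,0)$, followed by a rescaling of polynomial size, gives one state. ∎

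**Discussion.** Theorem 4.4 combines the bounded storage sought in [1] with a stability guarantee, which was the aim of [22]. Counted in bits, the registers occupy $O_\delta(J\log(\kappa/\varepsilon))$, apart from any guard digits that a block product needs to satisfy Assumption 4.1. The saving is thus not obtained by packing a trajectory into long words.

Observations enter only through $\kappa$. Uniform observability on intervals of fixed length, with bounded coefficients, makes $\kappa$ independent of $N$, but it is not required. For example, suppose all products of consecutive linearized propagators have norm at most $K\ge1$. Writing each state in terms of $x_0$ and the preceding model errors gives

$$\|x\|^2\le K^2(N+1)^2\Big(\|x_0\|^2+\sum_j\|x_{j+1}-\nabla M_j\,x_j\|^2\Big).$$

With bounded observation operators and covariances bounded above and below, we get $\kappa=O(N^2)$, even with no observations. If an exponentially growing mode is never observed, $\kappa$ itself is exponential in $N$, and so is our work bound.

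## 5. Nonlinear models.

We give two extensions. Both take a first-guess trajectory that is available state by state. The first covers the usual incremental method and does not assume small nonlinearity.

**Corollary 5.1.** *Consider $k$ Gauss–Newton iterations for (1.2). Suppose that each linearization encountered satisfies Assumption 2.1, with known scaling and the same $\kappa$, and that each increment is computed as in Theorem 4.4(a). Then the last iterate can be written out using $Ck$ registers and $N\big(C\kappa(\kappa/\varepsilon)^\delta\big)^k$ instructions and first-guess evaluations, where $C$ depends only on $\delta$.*

*Proof.* By (4.1) and $n\le Cn_0$, a single state of an increment costs at most $C\kappa(\kappa/\varepsilon)^\delta$ instructions. Each instruction needs at most two states of the previous iterate. Recompute them when needed, using separate registers for each iteration. The computation is deterministic, so repeated requests return the same state. Induction on $k$ gives the bounds. ∎

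The second extension solves the nonlinear optimality system itself, with nearly the work of the linear case. We shift the variables so that the first guess is zero, delete $\tau$, and write $z_j(x)=(x_j,x_{j+1})$. Let $A_j$ be reference matrices of order $2J$, such as the Gauss–Newton matrices at the first guess. Put $|z|_j^2=z^T(A_j+\kappa^{-1}I)z$, and let $|\cdot|_{j*}$ be the dual norm. Given maps $g_j:\mathbb R^{2J}\to\mathbb R^{2J}$, we seek $x^*$ such that

$$a(x^*,v)=0\ \text{ for all }v,\qquad a(x,v)=\sum_jg_j(z_j(x))^Tz_j(v).\tag{5.1}$$

For $g_j=\nabla f_j$ this is the equation $\nabla\Gamma(x^*)=0$.

**Assumption 5.2.** *The $A_j$ satisfy Assumption 2.1, the scaling gives $\|g_j(0)\|\le1$, and for a known $\rho\ge1$ and all arguments,*

$$|g_j(z)-g_j(z')|_{j*}\le\rho|z-z'|_j,\qquad a(x+v,v)-a(x,v)\ge\rho^{-1}\sum_j|z_j(v)|_j^2.$$

**Theorem 5.3.** *Under Assumption 5.2, (5.1) has a unique solution. For $\delta,\varepsilon\in(0,1]$, its states can be written out with error at most $\varepsilon$ each, using $C\log(2N)$ registers and*

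$$CN\kappa^{1/2}(N\kappa/\varepsilon)^\delta$$

*instructions and evaluations of the $g_j$. Here $C$ depends only on $\delta$ and $\rho$. This remains true under Assumption 4.1, with $g_j(z)$ evaluated within $\mathbf u(1+\|z\|)$, provided $\mathbf u\le(\varepsilon/(N\kappa))^C$.*

*Proof.* A Lipschitz, strongly monotone map has exactly one zero, which gives the first claim.

Take $\alpha=\delta/16$ and $\beta$ from Proposition 3.5. We choose $m\ge\beta^{1/\alpha}$ at the end. In this proof $C$ is independent of $m$, while $C_m$ may depend on it. Extend the horizon to $n=m^D$ with $A_j=\operatorname{diag}(0,I)$ and $g_j(z)=A_jz$, and replace $\kappa^{-1}$ by $s_T$ in the norms. This increases $\rho$ by a factor of at most $2\beta$. Sections 2 and 3 apply without $\tau$, the root now having no boundary variables. We write $C_\nu$, $Y_\nu$, $\Theta_\nu$, and $B_\nu$ for the matrices at $t=T$.

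*Reduced equations.* Let $a_\nu$ be the part of $a$ belonging to $\nu$, and let $\|v\|_\nu^2$ be the corresponding part of $\sum_j|z_j(v)|_j^2$. With $\omega_\nu=(|\nu|/s_T)^{1/2}$ we have

$$|a_\nu(0,v)|\le\omega_\nu\|v\|_\nu,\qquad\omega_\nu^2=\sum_r\omega_{\nu_r}^2.$$

By strong monotonicity, there is a unique trajectory $x(\xi)$ on $\nu$ with boundary values $C_\nu\xi$ such that $a_\nu(x(\xi),v)=0$ whenever $v$ has zero boundary values. We may therefore define $\hat g_\nu$ by

$$\hat g_\nu(\xi)^T\xi'=a_\nu(x(\xi),v)\quad\text{for any }v\text{ with boundary values }C_\nu\xi'.$$

By Theorem 2.6(a), the choice of $v$ with least norm satisfies $\|v\|_\nu\le\|\xi'\|$.

Let $v$ now be the least-norm extension of $C_\nu(\xi-\xi')$, and put $e=x(\xi)-x(\xi')-v$. Since $e$ has zero boundary values,

$$\rho^{-1}\|e\|_\nu^2\le a_\nu(x(\xi),e)-a_\nu(x(\xi')+v,e)=a_\nu(x(\xi'),e)-a_\nu(x(\xi')+v,e)\le\rho\|v\|_\nu\|e\|_\nu.$$

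Hence $\|x(\xi)-x(\xi')\|_\nu\le(1+\rho^2)\|\xi-\xi'\|$. Testing the equation for $x(0)$ with $x(0)$ gives $\|x(0)\|_\nu\le\rho\omega_\nu$. Consequently, at every level,

$$\operatorname{Lip}(\hat g_\nu)\le\rho(1+\rho^2),\qquad\|\hat g_\nu(0)\|\le(1+\rho^2)\omega_\nu.\tag{5.2}$$

For a nonleaf interval and $p=(\xi,\zeta)$, define

$$\Phi(p)=\Theta_\nu^T\big(\hat g_{\nu_r}((\Theta_\nu p)_r)\big)_{r=1}^m.$$

By (5.2), $\operatorname{Lip}(\Phi)\le C$ and $\|\Phi(0)\|\le C\omega_\nu$. Let $x[p]$ be the trajectory with checkpoints $Y_\nu p$ that solves the equations inside each child. Then $\Phi(p)^Tp'=a_\nu(x[p],v)$ for every $v$ with checkpoints $Y_\nu p'$. Take for $v$ the difference of two trajectories $x[p]$ with the same $\xi$. By Theorem 2.6(a), this shows that $\Phi_2(\xi,\cdot)$ is strongly monotone with constant $1/(4\rho)$. Its zero $\zeta^*(\xi)$ corresponds to $x[p]=x(\xi)$. Thus

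$$\hat g_\nu(\xi)=\Phi_1(\xi,\zeta^*(\xi)),\qquad\operatorname{Lip}(\zeta^*)\le C,\qquad\|\zeta^*(\xi)\|\le C_1\Omega,$$

where $\Omega=\|\xi\|+\omega_\nu$ and $C_1$ depends only on $\rho$.

*Recursive evaluation.* We show that for $|\nu|=m^h$, both $\hat g_\nu(\xi)$ and $\zeta^*(\xi)$ can be computed within $\eta\Omega$ with work $P_h\eta^{-\alpha}$.

At a leaf, $\hat g_\nu(\xi)=s_T^{-1/2}B_\nu^Tg_j(s_T^{-1/2}B_\nu\xi)$. It suffices to apply $B_\nu$ and its transpose with accuracy $\eta s_T/C$. Hence $P_0\le C_m\kappa^{1/2+8\alpha}$.

At any other interval, evaluate $\Theta_\nu$, its transpose, and the children with tolerance $\eta'/C$. This gives $\Phi(p)$ within $\eta'(\|p\|+\omega_\nu)$. The constant is independent of $m$ because the errors of the children add in squares.

There are $\gamma>0$ and $\theta<1$, depending only on $\rho$, such that $\zeta\mapsto\zeta-\gamma\Phi_2(\xi,\zeta)$ contracts by the factor $\theta$. Put $\bar\theta=(1+\theta)/2$. Iterate from $\zeta_0=0$, using $\eta'=c\bar\theta^{\,i}$ at step $i$. If $\|\zeta_i-\zeta^*\|\le C_1\bar\theta^{\,i}\Omega$, then

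$$\|\zeta_{i+1}-\zeta^*\|\le\big(\theta C_1+\gamma c(1+2C_1)\big)\bar\theta^{\,i}\Omega\le C_1\bar\theta^{\,i+1}\Omega$$

for a sufficiently small constant $c$. Stop when $\bar\theta^{\,i}\le\eta/C$ and evaluate $\Phi_1$. The costs of the steps form a geometric series. With Proposition 3.5 this gives

$$P_h\le CmP_{h-1}+C_mm^{(1+\alpha)h}\kappa^{1/2+7\alpha}.$$

If $m^\alpha\ge2C$, it follows that $P_h\le C_mm^{(1+\alpha)h}\kappa^{1/2+8\alpha}$.

*Output.* Traverse the tree, obtaining the coordinates of the children as $\Theta_\nu(\xi_\nu,\zeta^*(\xi_\nu))$ with tolerance $\eta$. This map has Lipschitz constant at most $C$, and the exact coordinates satisfy $\|\xi_\nu\|\le2\|x^*\|_\nu\le2\rho\,\omega_{\rm root}$. The error at a leaf is therefore at most $C^D\eta\,\omega_{\rm root}$, which is at most $n\eta\,\omega_{\rm root}$ if $m\ge C$. Fix $m$ large enough for all of these requirements.

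After multiplication by $s_T^{-1/2}B_\nu$, the error is at most $Cn^{3/2}\kappa\eta$. We choose $\eta$ to make this equal to $\varepsilon$. Summing the work over all intervals gives $C_mn^{1+\alpha}\kappa^{1/2+8\alpha}\eta^{-\alpha}$, which is within the stated bound. Each level holds $O(m)$ registers, and all linear operations share one pool.

Finally, the tolerances shrink by at most a factor $C$ per level and by a further factor $s_T/C$ at the leaves. All are thus at least $(\varepsilon/(N\kappa))^{C_m}$. By Lemma 4.2 and the condition on $\mathbf u$, the rounding errors fit within these tolerances. ∎

**Discussion.** Assumption 5.2 is global, but it covers a local condition similar to the small nonlinearity assumption of [22]. Suppose that $\|\nabla^2f_j(z)-A_j\|\le1/(4\kappa)$ for $\|z\|\le r$, and that $\Gamma$ has a stationary point with all $\|z_j(x^*)\|\le r$. Let $\pi$ be the projection onto this ball and put

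$$g_j(z)=\nabla f_j(\pi z)+A_j(z-\pi z).$$

The map $g_j(z)-A_jz$ has Lipschitz constant at most $1/(4\kappa)$. Hence

$$a(x+v,v)-a(x,v)\ge\tfrac12v^T\mathcal Av\ge\tfrac16\sum_j|z_j(v)|_j^2,$$

and both inequalities of Assumption 5.2 hold with $\rho=6$. Theorem 5.3 then computes that stationary point.

If the first guess is the forecast from $x_B$, it need not be stored in Theorem 5.3. We keep its value at the left end of each interval on the current path, which takes $O(\log N)$ registers. Entering a child of $\nu$ then costs at most $|\nu|$ model steps. This is absorbed by enlarging $c_0$ and requiring prices at $\nu$ to be at least $c_0|\nu|$, as (3.2) permits.

## 6. Conclusions.

Model error makes every state of a trajectory an unknown, but it does not force us to store the trajectory. For linear and linearized problems, a bounded number of state vectors and logarithmic precision suffice, with work close to the worst-case bound for full-memory conjugate gradients. Under Assumption 5.2, the nonlinear problem can be solved with logarithmically many state vectors and similar work.

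These are complexity results, and we report no numerical experiments. The constant $C_\alpha$ in §3 is polynomial in $1/\alpha$, so the proof of Theorem 4.4(a) gives $\exp(O(\delta^{-2}\log(2/\delta)))$ registers. The exponents in part (b) and in the precision requirement are also large. The method as stated is therefore not competitive in practice, and a good problem-specific preconditioner can beat the worst-case work bound.

Three questions remain open. One is whether the constants can be made practical. Another is whether $\varepsilon^{-\delta}$ can be replaced by a power of $\log(1/\varepsilon)$ at bounded storage. The last is whether the nonlinear problem admits bounded storage with the work of Theorem 5.3.

## REFERENCES

[1] M. Anitescu, X. Zeng, and E. M. Constantinescu, *A low-memory approach for best-state estimation of hidden Markov models with model error*, SIAM J. Numer. Anal., 52 (2014), pp. 468–495.

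[2] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992), pp. 54–58.

[3] J. Binder, K. Murphy, and S. Russell, *Space-efficient inference in dynamic probabilistic networks*, in Proc. IJCAI, 1997.

[4] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, *Computing with a full memory: Catalytic space*, in Proc. STOC, 2014.

[5] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, *Efficient sampling for Gaussian graphical models via spectral sparsification*, in Proc. COLT, 2015.

[6] P. Chmel, A. Dudeja, M. Koucký, I. Mertz, and N. Rajgopal, *Frontier space-time algorithms using only full memory*, arXiv:2602.21089, 2026.

[7] R. Cleve, *Towards optimal simulations of formulas by bounded-width programs*, Comput. Complexity, 1 (1991), pp. 91–105.

[8] J. Cook and E. Pyne, *Efficient catalytic graph algorithms*, in Proc. ITCS, 2026.

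[9] S. Demko, W. F. Moss, and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984), pp. 491–499.

[10] J. Demmel, I. Dumitriu, and O. Holtz, *Fast linear algebra is stable*, Numer. Math., 108 (2007), pp. 59–91.

[11] M. A. Freitag and D. L. H. Green, *A low-rank approach to the solution of weak constraint variational data assimilation problems*, arXiv:1702.07278, 2017.

[12] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[13] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optim. Methods Softw., 1 (1992), pp. 35–54.

[14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, *Single pass spectral sparsification in dynamic streams*, in Proc. FOCS, 2014.

[15] Y. Liu, H.-A. Nguyen, and J. Yang, *Numerical linear algebra in linear space*, arXiv:2507.02433, 2025.

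[16] R. Muthukumar, D. P. Kouri, and M. Udell, *Randomized sketching algorithms for low-memory dynamic optimization*, SIAM J. Optim., 31 (2021).

[17] S. Na, S. Shin, M. Anitescu, and V. M. Zavala, *On the convergence of overlapping Schwarz decomposition for nonlinear optimal control*, arXiv:2005.06674, 2020.

[18] D. J. Newman, *Rational approximation to $|x|$*, Michigan Math. J., 11 (1964), pp. 11–14.

[19] M. Pförtner, J. Wenger, J. Cockayne, and P. Hennig, *Computation-aware Kalman filtering and smoothing*, arXiv:2405.08971, 2024.

[20] J. D. Schiller, L. Grüne, and M. A. Müller, *Performance guarantees for optimization-based state estimation using turnpike properties*, arXiv:2501.18385, 2025.

[21] Y. Trémolet, *Accounting for an imperfect model in 4D-Var*, Q. J. R. Meteorol. Soc., 132 (2006), pp. 2483–2504.

[22] W. Xu and M. Anitescu, *A limited-memory multiple shooting method for weakly constrained variational data assimilation*, SIAM J. Numer. Anal., 54 (2016); preprint ANL/MCS-P5446-1215.

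[23] W. Xu and M. Anitescu, *Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization*, SIAM J. Optim., 28 (2018).

## Appendix A. Work required with unlimited memory.

The instructions executed in Theorem 4.4 depend on $N$, $\kappa$, $\varepsilon$, and $\delta$, but not on the values of the $A_j$. The classical Chebyshev argument shows that more registers cannot substantially reduce the work of such a method.

**Proposition A.1.** *Let $\kappa\ge8$ and $0<\varepsilon<1$. Consider a fixed sequence of instructions on any number of registers initialized with constants. Suppose that, in exact arithmetic, it computes every state within $\varepsilon$ for all problems with $J=1$ that satisfy Assumption 2.1. Then it contains at least $\frac15N\sqrt\kappa\log(1/\varepsilon)$ instructions.*

*Proof.* Take $z_j^TA_jz_j=\frac12(r_jx_{j+1}-\tau)^2$ with $2/\kappa\le r_j^2\le1$, and add $\frac12x_0^2$ for $j=0$. Assumption 2.1 holds, and $x_{j+1}^*=1/r_j$.

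Suppose $k_j$ instructions use $A_j$. With the other parameters fixed, the computed $x_{j+1}$ is a polynomial $p(r_j)$ of degree at most $2k_j$. We have $|1-rp(r)|\le\varepsilon$ for all admissible $r$ of either sign. The even part of $1-rp(r)$ is thus a polynomial in $r^2$ of degree at most $k_j$ that equals one at zero and is bounded by $\varepsilon$ on $[2/\kappa,1]$. The extremal property of Chebyshev polynomials gives

$$1\le\varepsilon\left(\frac{1+\sqrt{2/\kappa}}{1-\sqrt{2/\kappa}}\right)^{k_j}\le\varepsilon\exp\big(3k_j\sqrt{2/\kappa}\big).$$

Hence $k_j\ge\frac15\sqrt\kappa\log(1/\varepsilon)$, and summing over $j$ gives the claim. ∎
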